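# Noise-induced oscillations that no constant input can produce in neural mean field dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent noise can make a large network of firing-rate neurons oscillate. In the model of Touboul, Hermann and Faugeras, such rhythms were explained heuristically by cycles that the noiseless network already has for other inputs. We ask whether a noise-induced cycle always has such a noiseless counterpart, and show that the answer depends on the number of populations. For two populations with arbitrary smooth sigmoids and positive noise, some constant input produces a periodic orbit if and only if the maximal slopes of the effective sigmoids satisfy an algebraic condition. Hence the noise levels that allow a periodic orbit, if any, form an interval starting at zero. For three populations this fails, even with erf sigmoids and equal time constants. Given any open interval of positive noise levels, we construct a network whose mean field equations have a stable cycle for some noise level in the interval and some input, but are globally stable for every constant input at every noise level outside it, including zero. The cycle coexists with a stable equilibrium. A finite network started on it keeps oscillating, with high probability, for a time exponential in its size.

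**AMS subject classifications.** 34C25, 34C29, 34D23, 60K35, 92B20

## Introduction

Cortical neurons are noisy, yet large assemblies of them produce regular rhythms. Mean field theory shows that the noise can be the cause of the rhythm. Touboul, Hermann and Faugeras [13] exhibited this in networks of firing-rate neurons with linear intrinsic dynamics. Their mean field limit is Gaussian, and its mean obeys a Wilson–Cowan system whose sigmoids are smoothed by the noise. In a two-population example they found numerically that raising the noise at fixed input creates a stable cycle.

Their heuristic explanation is that the noiseless network has cycles for other inputs, which the fluctuations allow it to reach. Their bifurcation diagram agrees: cycles exist for some input at all noise levels below a threshold, and at none above it. This suggests a question. *Does noise only change the inputs at which a network oscillates, or can it make a network oscillate that would not do so for any constant input?*

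Noise-induced periodicity has been proved for other mean field models, from Scheutzow's example [12] to the excitable systems of Luçon and Poquet [8]. These results compare the noisy and noiseless systems at the same values of the other parameters. The question above requires control of the global noiseless dynamics for all inputs at once.

For deterministic networks, Haschke and Steil [6] and Beer [2] described the local bifurcations over all inputs by using the slopes of the sigmoids as coordinates. Such an analysis does not exclude cycles far from equilibria. Exact conditions for a globally attracting oscillation are known for excitatory–inhibitory pairs with threshold-linear rates [10, 3]. In higher dimension, a cycle can exist although every linearization is stable, as in the counterexamples to Kalman's conjecture [1, 7]. Sabău [11] recently gave a computer-assisted example with three threshold-linear neurons, in which all linear pieces are stable and a cycle exists. These examples concern a fixed nonlinearity. They do not show that global stability for all inputs can be lost by smoothing it.

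In this article we answer the question. With two populations, noise never creates the ability to oscillate. This follows from an exact criterion that accounts for all periodic orbits (Theorem 2.1). With three populations noise can create it, and can do so only within an arbitrarily narrow prescribed window of noise levels (Theorem 2.4). The mechanism is unrelated to excitability: at one noise level, two populations acquire the same effective sigmoid, and a source of nonlinear damping vanishes to leading order.

Section 1 presents the model. Section 2 treats two and then three populations. Section 3 returns to finite networks, and section 4 discusses the results. Two lemmas are proved in the appendices.

## 1. Model and oscillatory noise levels

We consider the network of [13] with $P$ populations of sizes $N_\alpha$, a constant input $I\in\mathbb R^P$ and a common noise level $\lambda\ge0$. The potential of neuron $i$ in population $\alpha$ satisfies

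$$dV^i=\Big(-\frac{V^i}{\tau_\alpha}+I_\alpha+\sum_{\beta=1}^P\frac{J_{\alpha\beta}}{N_\beta}\sum_{j\in\beta}S_\beta(V^j)\Big)dt+\lambda\,dB^i,\tag{1.1}$$

where the $B^i$ are independent Brownian motions. The sigmoids $S_\alpha$ are nondecreasing and $C^1$, with bounded derivative and limits $0$ and $1$. Let $N=\sum N_\alpha\to\infty$, with each $N_\alpha/N$ tending to a positive limit. For independent initial data, identically distributed in each population, the network converges on bounded time intervals to the mean field equations [13]

$$d\bar V^\alpha=\Big(-\frac{\bar V^\alpha}{\tau_\alpha}+I_\alpha+\sum_\beta J_{\alpha\beta}\,\mathbb E\,S_\beta(\bar V^\beta)\Big)dt+\lambda\,dB^\alpha.\tag{1.2}$$

Gaussian laws with variances $\tau_\alpha\lambda^2/2$ are preserved, and their means solve

$$\dot\mu_\alpha=-\frac{\mu_\alpha}{\tau_\alpha}+\sum_\beta J_{\alpha\beta}S^\lambda_\beta(\mu_\beta)+I_\alpha.\tag{1.3}$$

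The effective sigmoid $S_\beta^\lambda$ is the convolution of $S_\beta$ with $\mathcal N(0,\tau_\beta\lambda^2/2)$. Let $\Phi$ be the standard normal distribution function, called erf in [13]. As computed there,

$$S_\beta(x)=\Phi(k_\beta x)\quad\Longrightarrow\quad S^\lambda_\beta(x)=\Phi\Big(x\big/\sqrt{k_\beta^{-2}+\tau_\beta\lambda^2/2}\Big).\tag{1.4}$$

The set of *oscillatory noise levels* of the network is

$$\Lambda=\{\lambda\ge0:\ \text{(1.3) has a nonconstant periodic solution for some }I\in\mathbb R^P\}.$$

It is empty when $P=1$. We call the network *quiescent at $\lambda$* if, for every $I$, system (1.3) has a locally exponentially stable equilibrium that attracts all solutions. Restricting attention to (1.3) loses nothing, as the next lemma shows.

**Lemma 1.1.** *If a solution of (1.2) has time-periodic marginal laws, they are Gaussian with variances $\tau_\alpha\lambda^2/2$, and their means solve (1.3). If the network is quiescent at $\lambda$, every solution of (1.2) converges in law. If it is quiescent at $0$, every solution of (1.1) with $\lambda=0$ converges, for all population sizes.*

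*Proof.* Write $\bar V^\alpha=\mu_\alpha+X^\alpha$, where $dX^\alpha=-X^\alpha dt/\tau_\alpha+\lambda\,dB^\alpha$ and $X_0^\alpha=\bar V_0^\alpha$. Then $\mu$ is deterministic and bounded, and $X^\alpha_t$ converges in law to $\mathcal N(0,\tau_\alpha\lambda^2/2)$. Every limit point of the law of $\bar V^\alpha_t$ is a translate of this Gaussian, which gives the first claim.

By monotonicity, $\mathbb E S_\alpha(x+X_t^\alpha)\to S^\lambda_\alpha(x)$ uniformly in $x$. So $\mu$ solves (1.3) up to an error tending to zero, and its limit set is compact and invariant for (1.3) [9]. Under quiescence, the only nonempty compact invariant set is the equilibrium. The same argument applies to the noiseless finite network, with $V^i=\mu_\alpha+V_0^ie^{-t/\tau_\alpha}$. ∎

Let $L_\alpha(\lambda)=\sup_x(S_\alpha^\lambda)'(x)$. Noise lowers this maximal slope, an effect familiar from the theory of dither [14].

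**Lemma 1.2.** *The function $L_\alpha$ is nonincreasing, lower semicontinuous, and tends to $0$ at infinity. The derivative $(S^\lambda_\alpha)'$ takes every value in $(0,L_\alpha(\lambda))$. If $\lambda>0$, it lies in this open interval almost everywhere.*

*Proof.* The derivative is a continuous probability density, so its infimum is $0$. Raising $\lambda$ convolves it with a Gaussian, which cannot raise its supremum, and $L_\alpha(\lambda)\le(\pi\tau_\alpha\lambda^2)^{-1/2}$. As a supremum of continuous functions of $\lambda$, $L_\alpha$ is lower semicontinuous. For $\lambda>0$ the derivative is positive, analytic and nonconstant. ∎

Every point of $\mathbb R^P$ is an equilibrium of (1.3) for exactly one input. Every input has an equilibrium, by Brouwer's theorem. The Jacobian at $\mu$ is

$$D(s)=-\operatorname{diag}(1/\tau_\alpha)+J\operatorname{diag}(s_\alpha),\qquad s_\alpha=(S^\lambda_\alpha)'(\mu_\alpha).$$

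As in [6, 2], we use the slopes $s$ as coordinates.

## 2. Noise-induced oscillations

### 2.1. With two populations, noise cannot create the ability to oscillate

Let $P=2$ and

$$\mathcal H=\{s\in(0,\infty)^2:\ \operatorname{tr}D(s)=0,\ \det D(s)>0\}.$$

This set depends only on the weights and the time constants.

**Theorem 2.1.** *Let $P=2$. A noise level $\lambda>0$ belongs to $\Lambda$ if and only if*

$$\mathcal H\cap\big((0,L_1(\lambda))\times(0,L_2(\lambda))\big)\neq\emptyset.\tag{2.1}$$

*For $\lambda=0$ this condition is sufficient. Consequently $\Lambda$ is empty, or $\{0\}$, or a bounded interval $[0,\lambda^*)$.*

Necessity rests on a matrix form of Bendixson's criterion. Its proof is the usual application of Green's formula; see [4] for other criteria of this family.

**Lemma 2.2.** *If a periodic orbit of a planar $C^1$ vector field $\mathcal F$ encloses the region $\mathcal D$, then $\int_{\mathcal D}D\mathcal F$ has zero trace and positive determinant.*

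*Proof.* Let $R$ be the rotation by $\pi/2$ and $T$ the period. Along the orbit, the outward normal satisfies $n\,ds=\pm R\mathcal F\,dt$. Hence

$$\int_{\mathcal D}D\mathcal F=\oint\mathcal F\,n^{\top}ds=\pm CR^\top,\qquad C=\int_0^T\mathcal F\mathcal F^\top dt.$$

The symmetric matrix $C$ is positive definite because the orbit does not lie in a line. Thus $\operatorname{tr}(CR^\top)=0$ and $\det(CR^\top)=\det C>0$. ∎

*Proof of Theorem 2.1.* Let $\lambda>0$ and suppose there is a periodic orbit. Since $D(s)$ is affine in $s$, the average of the Jacobian over the enclosed region is $D(\bar s)$, where $\bar s$ is the average of the slopes. Lemma 1.2 gives $0<\bar s_\alpha<L_\alpha(\lambda)$, and Lemma 2.2 gives $\bar s\in\mathcal H$.

Conversely, let $\lambda\ge0$ and let $s^0$ belong to the set in (2.1). The trace vanishes at $s^0$, so some $J_{\alpha\alpha}$ is positive, say $J_{11}$. Fix $\mu_2^*$ with slope $s_2^0$. Choose a compact interval of values of $\mu_1^*$ on which the slope stays in $[s_1^0-\eta,s_1^0+\eta]$ and takes the two extreme values at the endpoints. For each $\mu_1^*$, choose the input that makes $\mu^*$ an equilibrium. If $\eta$ is small, its eigenvalues are nonreal throughout the interval, and their real part has opposite signs at the endpoints.

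In the variable $(\mu-\mu^*)/r$, the vector field converges to its linearization as $r\to0$, locally in $C^1$ and uniformly in $\mu_1^*$. For a small fixed $r$, the solution from $\mu^*+(r,0)$ therefore makes one turn and returns to the horizontal half-line. Its distance from $\mu^*$ on return is continuous in $\mu_1^*$. This distance is less than $r$ at one endpoint and greater than $r$ at the other, so some intermediate orbit is closed.

By Lemma 1.2, the set of $\lambda$ satisfying (2.1) is downward closed and open in $[0,\infty)$. It is bounded because the trace is negative near $s=0$. It differs from $\Lambda$ at most by the point $0$. ∎

For an excitatory–inhibitory pair the criterion is explicit.

**Corollary 2.3.** *Let $\tau_1=\tau_2=\tau$, $J_{11}>0>J_{22}$ and $J_{12}J_{21}<0$. Then $\lambda>0$ belongs to $\Lambda$ if and only if $\det J>0$ and*

$$\min\big\{\tau J_{11}L_1(\lambda)-1,\ \tau|J_{22}|L_2(\lambda)+1\big\}>\sqrt{|J_{12}J_{21}|/\det J}.$$

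*Proof.* The trace vanishes when $\tau J_{11}s_1-1$ and $\tau|J_{22}|s_2+1$ have a common value $p>1$. In that case

$$\tau^2J_{11}|J_{22}|\det D(s)=p^2\det J-|J_{12}J_{21}|.$$

Apply Theorem 2.1. ∎

For the matrix $J=\begin{pmatrix}15&-12\\16&-5\end{pmatrix}$ of [13], with $\tau=1$ and $S_\alpha=\Phi$, this gives

$$\lambda^*=\Big(\frac{225}{\pi(1+8/\sqrt{39})^2}-2\Big)^{1/2}\approx3.430.$$

This is the threshold over all inputs. The value found numerically in [13] on the slice $I_2=-3$ is $2.968$.

### 2.2. With three populations, noise can create the ability to oscillate

**Theorem 2.4.** *Let $0<\lambda_-<\lambda_0<\lambda_+$. There is a three-population network with $\tau_\alpha=1$ and $S_\alpha(x)=\Phi(k_\alpha x)$, $k_\alpha>0$, such that:*

*(i) it is quiescent at every $\lambda\in[0,\infty)\setminus(\lambda_-,\lambda_+)$;*

*(ii) for some input $I^0$ and all $(\lambda,I)$ near $(\lambda_0,I^0)$, system (1.3) has an exponentially stable periodic orbit;*

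*(iii) for every $\lambda\ge0$ and every $I$, system (1.3) has exactly one equilibrium, and it is locally exponentially stable.*

The network is a weakly perturbed conservative oscillator. After defining it, we use Lyapunov functions to reduce (i) to a compact set of parameters and states. We then apply the Pontryagin–Melnikov method [5], that is, we study the energy gained over one period.

**The network.** It depends on three parameters, chosen in this order: $\omega\in(1,2)$ close to $1$, then $a>m/2$, then a small $\varepsilon>0$. Here

$$Q=\frac{(1+\omega^2)^2}{\omega},\qquad m=\omega(\omega^2-1),\qquad\delta=Q-4>0.$$

Expanding both sides shows that, for $\nu\ge0$,

$$m+2\nu-\frac{Q\nu^2}{1+\nu^2}=\frac{(\nu-\omega)^2(2\nu+\omega-1/\omega)}{1+\nu^2}\ge0.\tag{2.2}$$

Taking $\nu=1$ gives $m\ge\delta/2$. Both $Q^2/16-1$ and $m$ are equivalent to $2(\omega-1)$ as $\omega\downarrow1$, so we may assume

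$$Q^2/16-1\le 3m/2<3a.\tag{2.3}$$

Set $K_1=K_2=K=2\sqrt{2\pi}$, $K_3=\sqrt{2\pi}\,\varepsilon^{-4}$, and

$$(k_\alpha)=\frac{(2,\,1,\,\sqrt2\,\varepsilon^4)}{\lambda_0},\qquad(c_\alpha)=\frac{(\sqrt{4/3},\,\sqrt{2/3},\,\sqrt2)}{\lambda_0},$$

$$J_{\alpha\beta}=\frac{M_{\alpha\beta}K_\beta}{\varepsilon a\,c_\alpha},\qquad M=\begin{pmatrix}-\varepsilon&-1&0\\1&-\varepsilon&\varepsilon Q\\1&0&-1\end{pmatrix}.$$

By (1.4), the variables $\xi_\alpha(t)=c_\alpha\mu_\alpha(\varepsilon at)$ satisfy

$$\dot\xi_\alpha=-\varepsilon a\,\xi_\alpha+\sum_\beta M_{\alpha\beta}K_\beta\Phi(\xi_\beta/\sigma_\beta)+\varepsilon a\,c_\alpha I_\alpha,$$

where, with $u=\lambda^2/\lambda_0^2$,

$$\sigma_1^2=\frac{1+2u}3,\qquad\sigma_2^2=\frac{2+u}3,\qquad\sigma_3^2=\varepsilon^{-8}+u.$$

The essential feature is that $\sigma_1=\sigma_2$ exactly when $\lambda=\lambda_0$.

Let $\xi^*$ be an equilibrium and $(x,y,z)=\xi-\xi^*$. Put

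$$f(x)=K_1\big[\Phi((\xi_1^*+x)/\sigma_1)-\Phi(\xi_1^*/\sigma_1)\big],$$

and define $g(y)$ and $h(z)$ in the same way from populations 2 and 3. The system becomes

$$\begin{aligned}\dot x&=-g-\varepsilon(ax+f),\\ \dot y&=f-\varepsilon(ay+g-Qh),\\ \dot z&=f-h-\varepsilon az.\end{aligned}\tag{2.4}$$

The functions $f,g,h$ are increasing and vanish at $0$. The pair $(f,g)$ depends only on $q=(\lambda,\xi_1^*,\xi_2^*)$. We have

$$|f|,|g|\le K,\qquad0<h'\le1,\qquad|h''|\le\varepsilon^4.$$

Write $\theta=h'(0)$, $F=\int_0^xf$, $G=\int_0^yg$ and $H=F+G$. Along (2.4),

$$\dot H=\varepsilon\big[Qgh-f^2-g^2-a(xf+yg)\big].\tag{2.5}$$

**Reduction to a compact set.** For $\kappa>0$ consider the Lyapunov function of Lur'e type

$$W_\kappa=(1+\varepsilon Q/2)F+G+\varepsilon\kappa\int_0^zh.$$

It is proper, and comparable to $x^2+y^2+z^2$ near the origin. By monotonicity it is at most

$$U_\kappa=(1+\varepsilon Q/2)xf+yg+\varepsilon\kappa zh.$$

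Differentiating, and then maximizing over the value of $h$, gives

$$\begin{aligned}\dot W_\kappa/\varepsilon&\le-aU_\kappa-f^2-g^2-\tfrac Q2fg+(Qg+\kappa f)h-\kappa h^2\\&\le-aU_\kappa+\Big(\frac\kappa4-1\Big)f^2+\Big(\frac{Q^2}{4\kappa}-1\Big)g^2.\end{aligned}$$

By (2.3),

$$\dot W_4\le\varepsilon a(3g^2-U_4),\qquad\dot W_{Q^2/4}\le\varepsilon a(3f^2-U_{Q^2/4}).\tag{2.6}$$

If $\sup g(y)/y\le1/4$ or $\sup f(x)/x\le1/4$, one of these functions satisfies $\dot W\le-\varepsilon aW/4$. The origin is then exponentially stable and attracts all solutions.

Let $\mathcal Q$ be the closure of the set of $q$ such that $\lambda\notin(\lambda_-,\lambda_+)$ and both suprema exceed $1/4$. If $f(x)/x>1/4$, then $|x|<4K$. So within distance $4K$ of $\xi_1^*$ there is a point $\xi$ with

$$\frac2{\sigma_1}e^{-\xi^2/2\sigma_1^2}>\frac14.$$

This bounds $\sigma_1$, hence $\lambda$, and also $\xi_1^*$. The same argument bounds $\xi_2^*$. Thus $\mathcal Q$ is compact. It does not depend on $\omega$, $a$ or $\varepsilon$, and it contains no point with $\lambda=\lambda_0$.

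Let $E_*=3K^2+1$. By (2.6) and the equation for $z$, the set

$$\mathcal B=\{W_4\le E_*,\ |z|\le2K/(\varepsilon a)\}$$

is a forward invariant neighborhood of the origin that every solution enters. For small $\varepsilon$ we have on $\mathcal B$

$$H\le E_*,\qquad|h(z)-\theta z|\le\varepsilon|z|.\tag{2.7}$$

For $q\in\mathcal Q$ and $H\le E_*$, the variables $x,y$ are uniformly bounded, and $f/x$ and $g/y$ lie between positive constants.

**The energy balance.** We compare (2.4) with

$$\dot x=-g(y),\qquad\dot y=f(x),\qquad\dot z=f(x)-\theta z,\qquad\theta>0.\tag{2.8}$$

The maps $X=\operatorname{sgn}(x)\sqrt{2F(x)}$ and $Y=\operatorname{sgn}(y)\sqrt{2G(y)}$ are smooth diffeomorphisms of $\mathbb R$. If $(X,Y)=\rho(\cos\vartheta,\sin\vartheta)$, then $H=\rho^2/2$, $\dot\rho=0$ and $\dot\vartheta=X'(x)Y'(y)>0$. So the planar motion is periodic, with a period $T$ that is smooth up to $\rho=0$.

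Above each planar orbit there is a unique periodic solution of (2.8), given by

$$z=Z(x,y)=\frac1{1-e^{-\theta T}}\int_0^Te^{-\theta t}f(x(-t))\,dt.$$

The function $Z$ is smooth in $(\rho,\vartheta,q,\theta)$ and vanishes at $\rho=0$. It is therefore locally Lipschitz in $(x,y)$, uniformly on compact sets of parameters.

Let $\langle\cdot\rangle$ denote the time average along this periodic solution, with $h$ standing for $\theta z$. Averaging the derivatives of $x$, $y$, $F$, $z^2$ and $xy$ gives

$$\langle f\rangle=\langle g\rangle=\langle fg\rangle=0,\qquad\langle h^2\rangle=\langle fh\rangle,\qquad A:=\langle xf\rangle=\langle yg\rangle\ge\rho^2/4.$$

Define

$$b=\frac{\langle gh\rangle}A,\qquad d=\frac{\langle(f+g-2h)^2\rangle}A,\qquad\gamma=\frac{\langle Qgh-f^2-g^2\rangle}A=\delta b-d.$$

The average of the bracket in (2.5) is $(\gamma-2a)A$.

All these averages are smooth in $(\rho,q,\theta)$. They are even in $\rho$, since $\rho$ and $-\rho$ describe the same orbit, and they vanish at $\rho=0$. Hence $b,d,\gamma$ extend smoothly and evenly through $\rho=0$, where they take their values for the linearized system. With $s_1=f'(0)$ and $s_2=g'(0)$, these are

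$$b|_{\rho=0}=\frac{\theta s_1s_2}{\theta^2+s_1s_2},\qquad d|_{\rho=0}=s_1+s_2-4b|_{\rho=0}.\tag{2.9}$$

Put $\nu=\sqrt{s_1s_2}/\theta$. For $\theta\le1$, (2.2) yields

$$\gamma|_{\rho=0}\le\theta\Big(\frac{Q\nu^2}{1+\nu^2}-2\nu\Big)\le m,\tag{2.10}$$

with equality throughout when $\theta=1$ and $s_1=s_2=\omega$.

Thus $m$ bounds the gain of infinitesimal oscillations. The next two lemmas show that finite oscillations obey the same bound outside the window, and exceed it at $\lambda_0$.

**Lemma 2.5.** *If $\omega>1$ is close enough to $1$, then $\gamma\le m$ for all $q\in\mathcal Q$, $\theta\in(0,1]$ and $\rho^2/2\le E_*$.*

**Lemma 2.6.** *Let $\omega\in(1,2)$, $\lambda=\lambda_0$, $\xi_1^*=\xi_2^*=\sqrt{2\log(2/\omega)}$ and $\theta=1$. Then $\gamma>m$ for all small $\rho>0$.*

The proofs are in Appendices A and B.

*Proof of Theorem 2.4.* Fix $\omega$ satisfying (2.3) and Lemma 2.5. For the parameters of Lemma 2.6, take $\rho_1>0$ with $\gamma(\rho_1)>m$. As $\rho\to\infty$ we have $\gamma\to0$, because its numerator is bounded. By Sard's theorem we may choose $2a\in(m,\gamma(\rho_1))$ to be a regular value of $\gamma$. The first $\rho_2>\rho_1$ with $\gamma(\rho_2)=2a$ then satisfies $\gamma'(\rho_2)<0$. We show that every sufficiently small $\varepsilon$ works.

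*Part (i).* It remains to treat $q\in\mathcal Q$ and solutions in $\mathcal B$. Choose $\theta_0\in(0,1)$ such that

$$\theta_0(Qg+y)^2\le a\,yg\qquad\text{for }q\in\mathcal Q,\ H\le E_*.$$

Suppose first that $\theta\le\theta_0$, and take $\varepsilon\le\min(\theta_0,2a)$. The variable $\zeta=z-y$ satisfies

$$\dot\zeta=-\varepsilon a\zeta+\varepsilon g-(1+\varepsilon Q)h.$$

Put $\varepsilon'=\varepsilon/(1+\varepsilon Q)$ and $W=H+\varepsilon'\zeta^2/2$. Then

$$\dot W/\varepsilon=-f^2-g^2-a(xf+yg)+\big[(Qg+y)h-zh\big]+\varepsilon'(g\zeta-a\zeta^2).$$

By (2.7), $zh\ge h^2/(2\theta_0)$. So the bracket is at most $\theta_0(Qg+y)^2/2\le a\,yg/2$. The last term is at most $g^2-\varepsilon'a\zeta^2/2$. Therefore $\dot W\le-\varepsilon aW/2$, which settles this case.

Suppose now that $\theta\in[\theta_0,1]$. The positive constants $c,c',C$ below do not depend on $\varepsilon$, on $q\in\mathcal Q$ or on $\xi_3^*$. Start at a point of $\mathcal B$ and set $v=z-Z(x,y)$ and $R=\rho+|v|$. The solution of (2.8) from this point has the form

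$$\big(x^0(t),\ y^0(t),\ Z(x^0(t),y^0(t))+ve^{-\theta t}\big),$$

and the period of its planar part satisfies $c\le T\le C$.

By (2.7), the vector fields (2.4) and (2.8) differ on $\mathcal B$ by at most $C\varepsilon|(x,y,z)|$. By Gronwall's lemma, the two solutions stay within $C\varepsilon R$ of each other on $[0,T]$. Using the Lipschitz bound on $Z$, and integrating (2.5), we obtain

$$|v(T)|\le e^{-\theta T}|v|+C\varepsilon R,$$

$$H(T)-H(0)\le\varepsilon T(\gamma-2a)A+C\varepsilon\rho|v|+C\varepsilon^2R^2.$$

Lemma 2.5 gives $\gamma-2a\le m-2a<0$. The increment of $H+v^2$ over $[0,T]$ is therefore at most

$$-c\varepsilon\rho^2-cv^2+C\varepsilon R|v|+C\varepsilon^2R^2\le-c'\varepsilon(H+v^2)$$

for small $\varepsilon$, by Young's inequality. The function $H+v^2$ is comparable to $x^2+y^2+z^2$ on $\mathcal B$. Iterating gives exponential convergence to the origin on $\mathcal B$, and (i) follows.

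*Part (ii).* Take $\lambda=\lambda_0$. Let $I^0$ be the input whose equilibrium has $\xi_1^*,\xi_2^*$ as in Lemma 2.6 and $\xi_3^*=0$. Then

$$h(z)=(1+\varepsilon^8)^{-1/2}\int_0^z\exp\Big(-\frac{\varepsilon^8s^2}{2+2\varepsilon^8}\Big)ds.$$

So (2.4) is smooth in $\varepsilon$, and at $\varepsilon=0$ it equals (2.8) with $\theta=1$.

On the section $\{y=0,\ x>0\}$ use the coordinates $E=H$ and $v=z-Z$, with $Z$ computed for $\theta=1$. Near $(\rho_2^2/2,0)$ the return map is

$$(E,v)\mapsto\big(E+\varepsilon\Psi_1(E,v,\varepsilon),\ e^{-T(E)}v+\varepsilon\Psi_2(E,v,\varepsilon)\big),$$

where $\Psi_1,\Psi_2$ are smooth and $\Psi_1(E,0,0)=T(\gamma-2a)A$. This last function vanishes at $E=\rho_2^2/2$ with negative derivative. The implicit function theorem, applied to

$$\Psi_1=0,\qquad(e^{-T}-1)v+\varepsilon\Psi_2=0,$$

gives a fixed point for small $\varepsilon$. Its multipliers are $1+\varepsilon\,\partial_E\Psi_1+O(\varepsilon^2)$ and $e^{-T}+O(\varepsilon)$, and both lie in $(0,1)$. The periodic orbit is thus exponentially stable. With $\varepsilon$ now fixed, it persists for $(\lambda,I)$ near $(\lambda_0,I^0)$.

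*Part (iii).* Each $s\in\prod_\alpha(0,L_\alpha(0)]$ is the slope vector of a noiseless equilibrium for some input. By (i), all eigenvalues of $D(s)$ have negative real part. At any noise level the slopes lie in this convex set, so every equilibrium is exponentially stable. The difference of two equilibria with the same input lies in the kernel of $D(\bar s)$, where $\bar s$ is the average slope along the segment joining them. It is therefore zero. ∎

*Remark.* Placing $n$ such networks side by side gives a network of $3n$ populations for which $\Lambda$ contains $n$ prescribed positive numbers and lies in an arbitrarily small neighborhood of them.

## 3. Consequences for the finite network

Take the network of Theorem 2.4. Without noise, Lemma 1.1 shows that it converges for all population sizes, constant inputs and initial conditions. With noise, it sustains the rhythm for a very long time.

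Let $\Gamma$ be the stable periodic solution of (1.3) at $(\lambda_0,I^0)$, and let $T$ be its period. Let $\hat\mu(t)$ be the vector of population averages of the $V^i_t$.

**Proposition 3.1.** *Consider (1.1) at $(\lambda_0,I^0)$, with independent initial potentials of law $\mathcal N(\Gamma_\alpha(0),\lambda_0^2/2)$ in population $\alpha$. For every $\eta>0$ there is $c>0$ such that, for large $N$ and with probability at least $1-e^{-cN}$,*

$$\sup_{0\le t\le e^{cN}}\ \inf_{\varphi\in\mathbb R}\ \sup_{0\le s\le T}|\hat\mu(t+s)-\Gamma(\varphi+s)|\le\eta.$$

*Proof.* We can write $V^i=\mu_\alpha+X^i$, where the $X^i$ are independent stationary Ornstein–Uhlenbeck processes. The random function $\mu$ starts at $\Gamma(0)$ and solves (1.3) with $S_\beta^{\lambda_0}(x)$ replaced by

$$\hat S_\beta(x,t)=\frac1{N_\beta}\sum_{j\in\beta}S_\beta(x+X^j_t).$$

An exponentially stable periodic orbit is stable under uniformly small perturbations of the vector field. Together with Gronwall's lemma over one period, this shows that it suffices to prove, for a small $\eta'>0$, all $\beta$ and all $t\le e^{cN}+T$,

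$$\sup_x|\hat S_\beta(x,t)-S_\beta^{\lambda_0}(x)|\le\eta',\qquad\Big|\frac1{N_\beta}\sum_{j\in\beta}X_t^j\Big|\le\eta'.\tag{3.1}$$

By monotonicity, the first bound follows from a bound $\eta'/2$ at finitely many values of $x$. Choose $\Delta>0$ so small that the supremum and infimum of $S_\beta(x+X_t^j)$ over $t\in[0,\Delta]$ have expectations within $\eta'/4$ of $S_\beta^{\lambda_0}(x)$. These variables take values in $[0,1]$ and are independent in $j$, so Hoeffding's inequality applies.

The average in the second bound is distributed as $N_\beta^{-1/2}$ times one Ornstein–Uhlenbeck process, whose supremum on $[0,\Delta]$ has Gaussian tails. Hence (3.1) fails on $[0,\Delta]$ with probability at most $Ce^{-c_1N}$, for some $c_1>0$. Stationarity and a union bound give the result with $c=c_1/3$. ∎

## 4. Discussion

### 4.1. Two kinds of noise-induced rhythm

Theorem 2.1 confirms the premise of the heuristic in [13] for every two-population network: a cycle at positive noise always has a noiseless counterpart at some input. The criterion also shows that the shape of the effective sigmoids plays no role beyond their maximal slopes.

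With three populations the shape matters. When the first two effective sigmoids have different curvatures at the most easily excited operating point, the harmonics of an oscillation are damped through the term $d$. Noise smooths the two sigmoids at different relative rates. At $\lambda_0$ they coincide, this damping vanishes to leading order, and a weaker amplification of the second harmonic prevails.

By Theorem 2.4(iii), no local bifurcation of equilibria occurs anywhere in the space of inputs and noise levels. The cycle is a hidden attractor in the sense of [7], and continuation from equilibria would not find it. Moreover, no criterion that uses only $J$, the time constants and bounds on the slopes can prove the global stability of the noiseless network, since it would also apply at $\lambda_0$. In deterministic terms, (1.4) shows that global stability for all inputs can be lost by *lowering* the gains.

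### 4.2. Perspectives

Theorem 2.1 counts all periodic orbits, and does not decide when a stable one exists. The network of Theorem 2.4 has large, finely tuned weights, and the proof gives no numerical value for $\varepsilon$. Its first and third populations have outgoing weights of both signs. We do not know whether three populations suffice under Dale's law, or whether a network that is quiescent without noise can be made chaotic by it.

## Appendix A. Proof of Lemma 2.5

The functions $b$ and $d\ge0$ do not depend on $\omega$. Along (2.8), the derivative of $z-y$ is $-\theta z$. Hence $\langle z(z-y)\rangle=0$ and $\langle z^2\rangle\le\langle y^2\rangle$. Since $g/y$ lies between positive constants, it follows that $|b|\le C\theta$ on the set considered.

Suppose the lemma fails along a sequence $\omega_n\downarrow1$, at points $(\rho_n,q_n,\theta_n)$. At these points $\delta_nb-d>m_n\ge\delta_n/2$. Thus $b>1/2$, $d\le C\delta_n$, and $\theta_n$ is bounded away from $0$. A subsequence converges to a point $(\rho,q,\theta)$ with

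$$q\in\mathcal Q,\qquad0<\theta\le1,\qquad d=0,\qquad b\ge1/2.$$

Along (2.8), the function $w=f+g-2\theta z$ satisfies

$$\dot w+\theta w=(g'(y)-\theta)f(x)-(f'(x)-\theta)g(y).\tag{A.1}$$

*The limit has $\rho=0$.* Otherwise $w$ vanishes along a nontrivial orbit, and so does the right side of (A.1). Evaluating at a point with $y=0$ gives $g'(0)=\theta$. For small $x\ne0$, the orbit contains two points $(x,y_\pm)$ with $y_-<0<y_+$, and

$$\frac{g'(y_-)-g'(0)}{g(y_-)}=\frac{f'(x)-\theta}{f(x)}=\frac{g'(y_+)-g'(0)}{g(y_+)}.$$

By Cauchy's mean value theorem, $g''/g'$ takes the same value at a negative and at a positive point. This is impossible, because $g''(y)/g'(y)=-(\xi_2^*+y)/\sigma_2^2$.

*The limit has $s_1=s_2=\theta=1$.* By (2.9),

$$2\sqrt{s_1s_2}\le s_1+s_2=4b\le2\sqrt{s_1s_2}.$$

The equality cases give $s_1=s_2=\theta=2b$. Since $b\ge1/2$ and $\theta\le1$, the common value is $1$.

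*The function $d$ is strictly convex in $\rho$ there.* For these parameters and small $\rho$, the period is $2\pi+O(\rho^2)$. Over one period we may take $(x,y)=\rho(\cos t,\sin t)+O(\rho^2)$. Equation (A.1) becomes

$$\dot w+w=\tfrac12\big(g''(0)-f''(0)\big)\rho^2\sin2t+O(\rho^3).$$

The periodic response at frequency $2$ has gain $1/\sqrt5$, and $A=\rho^2/2+O(\rho^4)$. Hence

$$d=\tfrac1{20}\big(g''(0)-f''(0)\big)^2\rho^2+O(\rho^3).$$

The condition $f'(0)=1$ reads $(2/\sigma_1)\exp(-\xi_1^{*2}/2\sigma_1^2)=1$. It implies $\sigma_1\le2$ and

$$f''(0)^2=2\sigma_1^{-2}\log(2/\sigma_1).$$

The same formula holds for $g$ with $\sigma_2$. The right side is strictly decreasing on $(0,2]$, and $\sigma_1\ne\sigma_2$ because $\lambda\neq\lambda_0$. So $f''(0)\ne g''(0)$, and $\partial_\rho^2d>0$ at the limit point.

In a neighborhood of that point, $\partial_\rho^2d$ is bounded below by a positive constant and $\partial_\rho^2b$ is bounded. For large $n$, the function $\rho\mapsto(\delta_nb-d)(\rho,q_n,\theta_n)$ is therefore even and concave on an interval containing $0$ and $\rho_n$. Its value at $\rho_n$ is at most its value at $0$, which is at most $m_n$ by (2.10). This is a contradiction. ∎

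## Appendix B. Proof of Lemma 2.6

Here $\sigma_1=\sigma_2=1$, and $f$ and $g$ are the same function,

$$f(x)=\omega(x+\phi x^2)+O(x^3),\qquad\phi=-\xi_1^*/2\ne0.$$

Put $r=\rho/\sqrt\omega$. The frequency is $\Omega=2\pi/T=\omega+O(r^2)$, and we may take $(x,y)=r(\cos\Omega t,\sin\Omega t)+O(r^2)$.

Write each periodic function of time as its mean plus $\operatorname{Re}\sum_{n\ge1}(\cdot)_ne^{in\Omega t}$. System (2.8) gives

$$f_n=in\Omega\,y_n,\qquad g_n=-in\Omega\,x_n,\qquad h_n=\frac{f_n}{1+in\Omega}.$$

We apply Parseval's identity, with $A=\langle yg\rangle$, and subtract $Q/(1+\Omega^2)$ times the identity $\sum_n\operatorname{Re}(f_n\bar g_n)=2\langle fg\rangle=0$. This yields

$$2(\gamma-m)A=\sum_{n\ge1}\Big[-|f_n|^2-|g_n|^2+\psi(n\Omega)\operatorname{Im}(f_n\bar g_n)-\ell_n\operatorname{Re}(f_n\bar g_n)\Big],$$

where

$$\psi(\nu)=\frac{Q\nu}{1+\nu^2}-\frac m\nu,\qquad\ell_n=\frac Q{1+\Omega^2}-\frac Q{1+n^2\Omega^2}.$$

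*Terms with $n\ge3$.* The harmonics of order at least $3$ of $f-\omega x$ and $g-\omega y$ have total $L^2$ norm $O(r^3)$. The linear relations above are uniformly invertible at these frequencies, so the same bound holds for $f$ and $g$. The coefficients $\psi(n\Omega)$ and $\ell_n$ are bounded. These terms therefore contribute $O(r^6)$.

*The term $n=1$.* Since $\ell_1=0$, it equals

$$-|f_1-ig_1|^2+(\psi(\Omega)-2)\operatorname{Im}(f_1\bar g_1).$$

We have $f_1=i\Omega y_1$ and $g_1=\omega y_1+O(r^3)$, so $f_1-ig_1=O(r^3)$. By (2.2), $\psi(\Omega)-2=O((\Omega-\omega)^2)=O(r^4)$. This term is also $O(r^6)$.

*The term $n=2$.* Let $\chi=\omega\phi r^2/3$. Up to $O(r^3)$, the second harmonics of $x^2$ and $y^2$ are $r^2/2$ and $-r^2/2$. To the same accuracy,

$$f_2=\tfrac i2g_2+\tfrac32\chi,\qquad g_2=-\tfrac i2f_2-\tfrac32\chi,$$

so that $f_2=(2-i)\chi+O(r^3)$ and $g_2=-(2+i)\chi+O(r^3)$. Thus $f_2\bar g_2=(-3+4i)\chi^2+O(r^5)$, and the term equals

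$$\big(-10+4\psi(2\omega)+3\ell_2\big)\chi^2+O(r^5).$$

From (2.2) and the definition of $Q$,

$$\psi(2\omega)=2-\frac{5\omega^2-1}{2(1+4\omega^2)},\qquad\ell_2=\frac{3\omega(1+\omega^2)}{1+4\omega^2}+O(r^2).$$

Adding the three contributions gives

$$2(\gamma-m)A=\frac{9\omega(\omega-1)^2}{1+4\omega^2}\,\chi^2+O(r^5).$$

Since $\chi^2$ is a positive multiple of $r^4$, this is positive for small $r>0$. ∎
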